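# On Linear Thompson Sampling with Few Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Thompson sampling for linear contextual bandits in dimension $d$ over $T$ rounds, where an adaptive adversary offers at most $K$ arms per round. For fixed $K$ the optimal regret is $\tilde\Theta(\sqrt{dT})$. The best frequentist bound known for a polynomial-time version of Thompson sampling is $\tilde O(d\sqrt T)$, even with two arms. We explain this gap and close it. First, suppose the sample is the ridge estimate plus a rotation-invariant perturbation scaled by the design matrix. For fixed $K$ and $T\ge d^4$, the best achievable regret is then $\tilde\Theta\big(d^{\frac{K+1}{K+2}}\sqrt T\big)$: a mixture of two Gaussians attains it, and no other law does better. Second, we let the estimator forget a little in the directions that separate the current arms. With Student-$t$ perturbations, this gives regret $O(\sqrt{K\log K\cdot dT}\,\log T)$ using $O(Kd^2)$ operations per round. Both upper bounds extend to infinite action sets of low affine dimension.

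## 1 Introduction

This paper concerns the worst-case regret of randomized exploration in linear contextual bandits. In each round a learner faces a set of feature vectors in $\mathbb R^d$, plays one, and receives a noisy reward that is linear in the chosen vector. Thompson sampling draws a random parameter from a distribution built on past data and plays the arm that this parameter ranks first. The draw does not depend on the current arms, so exploration can be separated from the system that scores them. Often $d$ is large while each decision is simple, as in a choice between two treatments. We ask whether Thompson sampling can benefit from this simplicity as much as other methods do.

For arbitrary contexts and a fixed number of arms, the known results are of three kinds:

1. Polynomial-time algorithms that inspect the arms before randomizing have regret $\tilde O(\sqrt{dT})$.
2. Feel-Good Thompson sampling has the same rate, but it samples from a density that is generally not log-concave. We know of no polynomial-time implementation with this guarantee.
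3. Gaussian Thompson sampling is easy to implement, but its best known bound is $\tilde O(d\sqrt T)$.

The extra factor $\sqrt d$ in the third item goes back to Agrawal and Goyal (2013). We study it for action sets of affine dimension at most $k$, which includes every set of $K=k+1$ arms. Our contributions are the following.

- We change only the law of the perturbation, to a mixture of two Gaussians, and obtain regret $\tilde O\big(\sqrt k\,d^{\frac{k+2}{k+3}}\sqrt T\big)$. For two arms this is $\tilde O(d^{3/4}\sqrt T)$.
- We prove that this exponent is optimal over all rotation-invariant perturbation laws, including laws that adapt to the history. No tuning of the standard scheme reaches $\sqrt{dT}$.
- We add a low-rank forgetting step to the estimator and obtain regret $O\big(\sqrt{k\min\{k,\log K\}\,dT}\,\log T\big)$. For fixed $k$ this is optimal up to logarithmic factors. To our knowledge it is the first polynomial-time algorithm that draws its parameter before seeing the arms and has this rate against an adaptive adversary.

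After a review of the literature, §2 sets up the model. §3 introduces the estimator and gives matching bounds for perturbed least squares. §4 presents the algorithm with forgetting, and §5 concludes. All proofs are in the appendix.

### 1.1 Literature Review

| Paper | Regret bound | Action sets | Samples before seeing the arms | Remarks |
|---|---|---|---|---|
| Auer (2002); Chu et al. (2011) | $\tilde O(\sqrt{dT})$ | Oblivious | No | Sample splitting |
| Foster and Rakhlin (2020) | $\tilde O(\sqrt{KdT})$ | Adaptive | No | Inverse gap weighting |
| Jin (2026) | $\tilde\Theta(K^{1/4}\sqrt{dT})$ | Adaptive | Not required | Minimax rate for $K\le d$, $T\ge d^2$ |
| Zhang (2022) | $\tilde O(\sqrt{KdT})$ | Adaptive | Yes | Non-log-concave sampling |
| Agrawal and Goyal (2013) | $\tilde O(d\sqrt T)$ | Adaptive | Yes | Gaussian perturbation |
| Theorems 1 and 2 | $\tilde\Theta\big(d^{\frac{K+1}{K+2}}\sqrt T\big)$ | Adaptive | Yes | Best perturbation law, $K$ fixed |
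| Theorem 3 | $\tilde O(\sqrt{KdT})$ | Adaptive | Yes | $O(Kd^2)$ operations per round |

*Table 1: Results for $K$ arms. The tilde hides logarithmic factors.*

Agrawal and Goyal (2013) and Abeille and Lazaric (2017) inflate the perturbation by about $\sqrt d$, so that the sample is optimistic with constant probability. We use the half-space argument of the latter paper in Lemma 3. Hamidi and Bayati (2020) show that Thompson sampling can fail without inflation. Abeille, Janz and Pike-Burke (2025) show that inflation is unnecessary for a fixed smooth and strongly convex action set. Gopalan (2026) obtains the order $d\sqrt T$ for general compact action sets with one linear maximization per round. Li, Zhao and Gu (2026) give high-probability bounds for Feel-Good Thompson sampling.

Wang, Talluri and Li (2021) prove an $\tilde O(d\sqrt T)$ bound for Thompson sampling in contextual pricing. They analyze the sample in the two coordinates that determine the price, with the design matrix compressed to those coordinates. We use this reduction in our one-round lemmas, and the same compressed matrix defines our forgetting step.

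Forgetting in selected directions is a known device for tracking time-varying parameters (Kulhavý and Kárný 1984; Cao and Schwartz 2000; Lai and Bernstein 2024). Our parameter is constant, and we use the device to correct the bias caused by adaptive data. Exploring in only a fraction of the rounds is the idea of $\epsilon$-Thompson sampling (Jin et al. 2023). Perturbations with tail index two are used for multi-armed bandits by Honda, Ito and Tsuchiya (2023).

## 2 Problem Setup

There is an unknown parameter $\theta^*\in\mathbb R^d$. Let $\mathcal H_{t-1}$ be the history of the first $t-1$ rounds. In round $t$, an adversary who knows $\theta^*$ and $\mathcal H_{t-1}$ chooses a nonempty compact set $\mathcal A_t\subset\mathbb R^d$. The learner draws $\tilde\theta_t$, conditionally independently of $\mathcal A_t$ given $\mathcal H_{t-1}$. It then plays $a_t$ and observes $y_t$, where

$$a_t\in\arg\max_{a\in\mathcal A_t}\langle a,\tilde\theta_t\rangle,\qquad y_t=\langle a_t,\theta^*\rangle+\varepsilon_t .$$

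Ties are broken by a fixed measurable rule. The learner may use $\mathcal A_t$ when it updates its state at the end of the round.

**Assumption 1 (Boundedness).** $\|\theta^*\|\le1$, and $\|a\|\le1$ for every $a\in\mathcal A_t$.

**Assumption 2 (Action sets).** The space $\mathcal S_t=\operatorname{span}(\mathcal A_t-\mathcal A_t)$ has dimension at most $k$, and $|\mathcal A_t|\le K$. The bounds $1\le k\le d$ and $2\le K\le\infty$ are known.

The spaces $\mathcal S_t$ may vary freely, so the learning problem remains $d$-dimensional. For finite $K$ one can always take $k=\min\{K-1,d\}$.

**Assumption 3 (Noise).** Given $\mathcal H_{t-1}$, $\mathcal A_t$ and $\tilde\theta_t$, the noise $\varepsilon_t$ is centered and $1$-sub-Gaussian.

**Performance measure.** We bound the expected regret

$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\max_{a\in\mathcal A_t}\langle a-a_t,\theta^*\rangle$$

for $T\ge2$, uniformly over $\theta^*$ and the adversary. Each summand lies in $[0,2]$. We write $\mathbb E_t$ for expectation given $\mathcal H_{t-1}$ and $\mathcal A_t$, and we set

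$$L=d\log(1+T/d).$$

## 3 Parameter Estimation and Perturbed Least Squares

### 3.1 The Estimator and Its Properties

Both of our algorithms use the following recursion. Start from $V_1=I$ and $\hat\theta_1=0$. Let the columns of $X_t$ be a basis of $\mathcal S_t$. Given a forgetting rate $\gamma_t\in[0,1/2]$, chosen before $y_t$ is seen, set

$$
\begin{aligned}
W_t&=V_t-\gamma_t\,X_t\big(X_t^\top V_t^{-1}X_t\big)^{-1}X_t^\top,\\
V_{t+1}&=W_t+a_ta_t^\top,\\
\hat\theta_{t+1}&=\hat\theta_t+V_{t+1}^{-1}a_t\big(y_t-\langle a_t,\hat\theta_t\rangle\big).
\end{aligned}\tag{1}
$$

If $\mathcal S_t=\{0\}$, then $W_t=V_t$. With $\gamma_t\equiv0$, the recursion is ridge regression. A positive $\gamma_t$ multiplies the estimated variance of every reward difference in $\mathcal A_t$ by $1/(1-\gamma_t)$.

We work in the normalized coordinates

$$\mathcal B_t=V_t^{-1/2}\mathcal A_t,\qquad b_t=V_t^{-1/2}a_t,\qquad m_t=V_t^{1/2}\hat\theta_t,\qquad \delta_t=V_t^{1/2}(\theta^*-\hat\theta_t).$$

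Let $\Pi_t$ be the orthogonal projection onto $V_t^{-1/2}\mathcal S_t$, and define

$$\chi_t=\|\Pi_t\delta_t\|,\qquad z_t=\langle b_t,\delta_t\rangle,\qquad h_t=a_t^\top W_t^{-1}a_t .$$

The number $\chi_t$ measures the part of the estimation error that affects the ranking of the current arms. The number $z_t$ is the prediction error at the played arm.

**Proposition 1.** *For any rule that selects $a_t\in\mathcal A_t$ and $\gamma_t\in[0,1/2]$ before $y_t$ is seen,*

$$\sum_{t=1}^T\frac{h_t}{1+h_t}\le L+2k\sum_{t=1}^T\gamma_t,\tag{2}$$

$$\mathbb E\sum_{t=1}^T\Big(\gamma_t\chi_t^2+\frac{z_t^2}{1+h_t}\Big)\le1+L+2k\,\mathbb E\sum_{t=1}^T\gamma_t .\tag{3}$$

To see what forgetting provides, take the constant rate $\gamma_t=(1+L)/(kT)$, with $T$ large enough that it is at most $1/2$. The right side of (2) remains $O(L)$, while (3) shows that the average of $\mathbb E\chi_t^2$ is at most $3k$. Without forgetting, an adversary can keep $\chi_t^2$ of order $d$ in most rounds. The bound concerns an average over rounds, so it is consistent with the lower bound of Lattimore (2023) on confidence widths under adaptive designs.

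For ridge regression we also use the usual confidence bound.

**Proposition 2** (Abbasi-Yadkori, Pál and Szepesvári 2011, Theorem 2). *If $\gamma_t\equiv0$, then with probability at least $1-1/T$,*

$$\|\delta_t\|\le\beta:=1+\sqrt{L+2\log T}\qquad\text{for all }t\le T .$$

**Notation for one round.** Our lemmas concern a compact set $\mathcal B\subset\mathbb R^d$ and vectors $m,\delta\in\mathbb R^d$. We write $\Pi$ for the projection onto $\operatorname{span}(\mathcal B-\mathcal B)$, and

$$b(x)\in\arg\max_{b\in\mathcal B}\langle b,m+x\rangle,\qquad \operatorname{reg}(x)=\langle b(\delta)-b(x),\,m+\delta\rangle .$$

If $(\mathcal B,m,\delta)=(\mathcal B_t,m_t,\delta_t)$ and $\tilde\theta_t=\hat\theta_t+V_t^{-1/2}\eta_t$, then $b_t=b(\eta_t)$ and the regret of round $t$ is $\operatorname{reg}(\eta_t)$.

### 3.2 Sampling at Two Scales

Algorithm 1 keeps the ridge estimator. It uses the full inflation $\beta$ in a small fraction of the rounds and a smaller inflation $\rho$ in the others.

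> **Algorithm 1: Two-Scale Thompson Sampling**
>
> **Input:** $\beta$ from Proposition 2, and $\rho=\beta^{(k+1)/(k+3)}$.
>
> For $t=1,\dots,T$:
> 1. Set $R_t=\beta$ with probability $\rho^2/\beta^2$, and $R_t=\rho$ otherwise.
> 2. Draw $g_t\sim\mathcal N(0,I_d)$ and set $\tilde\theta_t=\hat\theta_t+R_tV_t^{-1/2}g_t$.
> 3. Play $a_t$, observe $y_t$, and apply (1) with $\gamma_t=0$.

The sample need not be optimistic with constant probability. The next lemma replaces that property.

**Lemma 1.** *Let $\eta=Rg$ be distributed as in Algorithm 1. If $\mathcal B$ has affine dimension at most $k$ and $\|\delta\|\le\beta$, then*

$$\mathbb E\operatorname{reg}(\eta)\le\rho\sqrt{2k+5}\,\Big(\mathbb E\big[\|b(\eta)\|^2+\langle b(\eta),\delta\rangle^2\big]\Big)^{1/2}.$$

The proof considers a tube of length $\beta$ and width $\rho$ that starts at the estimate and points toward the truth. If the learner underestimates the best reward, then samples in this tube select arms with large prediction errors. Only $k$ coordinates of the sample matter, so it lands in the tube with probability about $(\rho/\beta)^{k+1}$. Proposition 1 bounds the total squared prediction error, and this gives the following result.

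**Theorem 1.** *Under Assumptions 1–3, Algorithm 1 satisfies*

$$\mathrm{Reg}_T\le2\beta^{\frac{k+1}{k+3}}\sqrt{(2k+5)\,T(1+L)}+2=\tilde O\Big(\sqrt k\;d^{\frac{k+2}{k+3}}\sqrt T\Big).$$

### 3.3 Regret Lower Bound

We now show that no other perturbation law improves this exponent.

**Definition 1.** A *perturbed least squares* algorithm with regularization $\lambda$ uses

$$V_t=\lambda I+\sum_{s<t}a_sa_s^\top,\qquad \hat\theta_t=V_t^{-1}\sum_{s<t}a_sy_s,\qquad \tilde\theta_t=\hat\theta_t+V_t^{-1/2}\eta_t,$$

where the conditional law of $\eta_t$ given $\mathcal H_{t-1}$ is rotation invariant.

The law may depend on $d$, $k$, $T$ and the whole history, and it need not have any moments. The class contains Algorithm 1 and Gaussian Thompson sampling with any inflation schedule.

**Theorem 2.** *For each $k\ge1$ there are constants $c_k>0$ and $d_k$ with the following property. Let $d\ge d_k$, $T\ge d^4$ and $0<\lambda\le d$, and let the noise be standard Gaussian.*

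*(a) For every perturbed least squares algorithm, there is an instance satisfying Assumption 1, with at most $k+1$ arms per round, on which*

$$\mathrm{Reg}_T\ge c_k\,d^{\frac{k+2}{k+3}}\sqrt T .$$

*(b) If $\eta_t\sim\mathcal N(0,\nu_t^2I)$ with $\nu_t$ determined by $\mathcal H_{t-1}$, then at most two arms per round suffice to force*

$$\mathrm{Reg}_T\ge c_k\,d\sqrt{T/\log d}.$$

Part (b) shows that the bound of Agrawal and Goyal (2013) is tight up to logarithmic factors. Leaving the Gaussian family is therefore necessary for Theorem 1.

The adversary has two moves. If large perturbations are frequent, it offers a poor arm that they will select. If they are rare, it offers a good arm that the learner underestimates, together with $k$ uncertain decoys. The good arm is then selected only when the perturbation is large in one direction and small in $k-1$ others.

## 4 Thompson Sampling with Forgetting

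The second move places an arm along the estimation error $\delta_t$, round after round. Ridge regression hardly reacts, because that arm is seldom played. The recursion (1) does react, because it enlarges the uncertainty in every direction that separates the offered arms.

### 4.1 Algorithm

Define

$$\kappa=\min\{k,\,4\log(2K)\},\qquad M=4+k\kappa(1+\log T),\qquad B=\sqrt{TM(1+L)} .$$

> **Algorithm 2: Thompson Sampling with Forgetting**
>
> **Input:** $k$, and $\mu=(1+L)/(4kB)$.
>
> For $t=1,\dots,T$:
> 1. Draw $g_t\sim\mathcal N(0,I_d)$ and an independent $\omega_t\sim\mathrm{Exp}(1)$. Set $\tilde\theta_t=\hat\theta_t+\sqrt{k/\omega_t}\;V_t^{-1/2}g_t$.
> 2. Play $a_t$ and observe $y_t$.
> 3. Find a greedy arm $\hat a_t\in\arg\max_{a\in\mathcal A_t}\langle a,\hat\theta_t\rangle$, and set $G_t=\min\{2,\langle a_t-\hat a_t,\ \tilde\theta_t-\hat\theta_t\rangle\}$.
> 4. Apply (1) with $\gamma_t=\mu G_t$.

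The perturbation is a multivariate Student-$t$ vector with two degrees of freedom, and its scale does not depend on $d$. The quantity $G_t$ is nonnegative and does not depend on $y_t$. It vanishes when the sample selects the greedy arm, so forgetting occurs only when the algorithm explores.

By rotation invariance, $V_t^{-1/2}$ can be replaced by any $C_t$ with $C_tC_t^\top=V_t^{-1}$. The recursion (1) changes such a factor by a matrix of rank at most $k+1$. Given a basis of $\mathcal S_t$, a round therefore costs $O(kd^2)$ operations and two linear maximizations.

### 4.2 Regret Analysis

In the next two lemmas, $\eta=\sqrt{k/\omega}\,g$ is distributed as in Algorithm 2, and

$$G=\min\{2,\langle b(\eta)-b(0),\eta\rangle\}.$$

**Lemma 3.** *If $\operatorname{reg}(x)\le2$ for all $x$, then*

$$\mathbb E\operatorname{reg}(\eta)\le\Big(10+\frac{4\|\Pi\delta\|^2}{k}\Big)\,\mathbb EG .$$

**Lemma 4.** *If $\mathcal B$ has affine dimension at most $k$ and at most $K$ points, then*

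$$\mathbb EG\le2\sqrt{M\;\mathbb E\min\{1,\|b(\eta)\|^2\}}+\frac4T .$$

Lemma 3 explains both design choices. Tails of index two make the regret at most quadratic in $\chi_t$. Forgetting at a rate proportional to $G_t$ then produces, in (3), exactly the weighted sum $\sum_tG_t\chi_t^2$ that has to be controlled. No confidence set is needed.

**Theorem 3.** *Under Assumptions 1–3, Algorithm 2 satisfies*

$$\mathrm{Reg}_T\le268\,B=O\Big(\sqrt{k\min\{k,\log K\}\,dT}\;\log T\Big).$$

Every learner has worst-case regret $\Omega(\sqrt{dT})$ with two arms when $T\ge d^2$ (Chu et al. 2011). Theorem 3 is thus optimal up to a logarithmic factor for each fixed $k$. For $K$ arms it matches the rate of Feel-Good Thompson sampling, up to logarithmic factors.

The proof uses only that the noise is centered with conditional variance at most one. It uses $d$ only through the inequality $\log\det(I+\sum_ta_ta_t^\top)\le L$. Hence $L$ can be replaced, in both the algorithm and the bound $268B$, by any smaller known bound on this log-determinant.

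## 5 Conclusion

We have determined how the worst-case regret of linear Thompson sampling depends on the dimension when the number of arms is fixed. With the ridge estimator and the best rotation-invariant perturbation, the exponent of $d$ is $(K+1)/(K+2)$. With a low-rank forgetting step it is $1/2$, which is optimal.

Two questions remain. For growing $K$, Theorem 3 exceeds the minimax rate of Jin (2026) by about $K^{1/4}$. Also, Theorem 2 uses an adaptive adversary, and we do not know the best rate of perturbed least squares against an oblivious one.

## Appendix A: Proofs for Section 3

### A.1 Proof of Proposition 1

We add the forgetting step to the classical recursion for the least squares error (Lai and Wei 1982). The definition of $\Pi_t$ gives

$$W_t=V_t^{1/2}(I-\gamma_t\Pi_t)V_t^{1/2}.\tag{4}$$

In particular $0\prec W_t\preceq V_t$, so $h_t\ge\|b_t\|^2$.

Since $\log(1-\gamma)\ge-2\gamma$ on $[0,1/2]$ and $\log(1+h)\ge h/(1+h)$,

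$$\log\det V_{t+1}-\log\det V_t=\dim(\mathcal S_t)\log(1-\gamma_t)+\log(1+h_t)\ge-2k\gamma_t+\frac{h_t}{1+h_t}.$$

Also $V_{T+1}\preceq I+\sum_ta_ta_t^\top$, whose trace is at most $d+T$. Hence $\log\det V_{T+1}\le L$. Summing over $t$ proves (2).

Let $\Delta_t=\theta^*-\hat\theta_t$. Then $z_t=\langle a_t,\Delta_t\rangle$ and $\Delta_{t+1}=\Delta_t-V_{t+1}^{-1}a_t(z_t+\varepsilon_t)$. Using $a_t^\top V_{t+1}^{-1}a_t=h_t/(1+h_t)$, we obtain

$$\|\delta_{t+1}\|^2=\Delta_t^\top W_t\Delta_t+z_t^2-2z_t(z_t+\varepsilon_t)+\frac{h_t}{1+h_t}(z_t+\varepsilon_t)^2 .$$

By (4), the first term is $\|\delta_t\|^2-\gamma_t\chi_t^2$. Therefore

$$\|\delta_{t+1}\|^2=\|\delta_t\|^2-\gamma_t\chi_t^2+\frac{h_t\varepsilon_t^2-z_t^2-2z_t\varepsilon_t}{1+h_t}.\tag{5}$$

The quantities $\gamma_t,\chi_t,h_t,z_t$ are determined before $\varepsilon_t$, which is centered and has conditional variance at most one. By induction, all terms in (5) are integrable. Take expectations, sum over $t$, and use $\|\delta_1\|\le1$:

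$$\mathbb E\sum_t\Big(\gamma_t\chi_t^2+\frac{z_t^2}{1+h_t}\Big)\le1+\mathbb E\sum_t\frac{h_t}{1+h_t}.$$

Together with (2), this proves (3). ∎

### A.2 Proof of Lemma 1

Translate $\mathcal B$ by $-\mathbb Eb(\eta)$. This does not change the regret and does not increase the right side of the claim. We may therefore assume that $\mathbb Eb(\eta)=0$. The affine hull of $\mathcal B$ then contains the origin, so $\mathcal B$ lies in a linear subspace of dimension $k$.

Only the projections of $m,\delta,\eta$ onto this subspace matter, so we identify it with $\mathbb R^k$. The projected $\delta$ still has norm at most $\beta$. The projected $\eta$ is $Rg$ with $g\sim\mathcal N(0,I_k)$.

The function $J(x)=\max_{b\in\mathcal B}\langle b,m+x\rangle$ is convex and Lipschitz, with $\nabla J(x)=b(x)$ almost everywhere. Since $\mathbb Eb(\eta)=0$,

$$\mathbb E\operatorname{reg}(\eta)=J(\delta)-\mathbb EJ(\eta)+\mathbb E\langle b(\eta),\eta\rangle .\tag{6}$$

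We have $\mathbb ER^2\le2\rho^2$, so the Cauchy–Schwarz inequality gives

$$\mathbb E\langle b(\eta),\eta\rangle\le\rho\sqrt{2k}\,\big(\mathbb E\|b(\eta)\|^2\big)^{1/2}.\tag{7}$$

It remains to bound $J(\delta)-\mathbb EJ(\eta)$. If $\delta=0$, this difference is nonpositive by Jensen's inequality. Otherwise put $u=\delta/\|\delta\|$. Let $g'$ be standard Gaussian in $u^\perp$, and define the convex function

$$f(s)=\mathbb EJ(su+\rho g').$$

Jensen's inequality gives $J(\delta)\le f(\|\delta\|)$. It also gives $f(0)\le\mathbb EJ(\eta)$. Indeed $R\ge\rho$, so given $R$ the vector $\eta$ has the law of $\rho g'$ plus an independent centered Gaussian. By convexity of $f$,

$$J(\delta)-\mathbb EJ(\eta)\le\frac{\|\delta\|}{\beta}\big(f(\beta)-f(0)\big)=\mathbb E\langle b(\xi),\delta\rangle,$$

where $\xi=Su+\rho g'$ and $S$ is uniform on $[0,\beta]$, independent of $g'$.

We compare the density of $\xi$ with that of $\mathcal N(0,\beta^2I_k)$. Along $u$, the ratio is at most $\sqrt{2\pi e}\le5$. In $u^\perp$, it is at most $(\beta/\rho)^{k-1}$. The law of $\eta$ contains this Gaussian with weight $\rho^2/\beta^2$. So the density of $\xi$ is at most

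$$5(\beta/\rho)^{k+1}=5\rho^2$$

times the density of $\eta$. It follows that

$$J(\delta)-\mathbb EJ(\eta)\le\big(\mathbb E\langle b(\xi),\delta\rangle^2\big)^{1/2}\le\rho\sqrt5\,\big(\mathbb E\langle b(\eta),\delta\rangle^2\big)^{1/2}.\tag{8}$$

Insert (7) and (8) into (6) and apply the Cauchy–Schwarz inequality. ∎

### A.3 Proof of Theorem 1

Here $\gamma_t=0$ and $V_t\succeq I$, so $h_t=\|b_t\|^2\le1$. Proposition 1 gives

$$\mathbb E\sum_t\big(\|b_t\|^2+z_t^2\big)\le2L+2(1+L)\le4(1+L).$$

By Proposition 2, the rounds with $\|\delta_t\|>\beta$ contribute at most $2$ to the expected regret. In every other round, apply Lemma 1 conditionally on $\mathcal H_{t-1}$ and $\mathcal A_t$. Then

$$\mathrm{Reg}_T\le2+\rho\sqrt{2k+5}\;\mathbb E\sum_t\sqrt{\mathbb E_t\big[\|b_t\|^2+z_t^2\big]}\le2+2\rho\sqrt{(2k+5)\,T(1+L)} .\qquad∎$$

### A.4 Proof of Theorem 2

In this subsection $d$ is large in terms of $k$, and $C_k\ge1$ denotes constants that depend only on $k$. We first construct the adversary's two moves.

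**Lemma 2.** *Suppose that $\|m\|\ge d/2$ and $\|\delta\|^2\le2d$, and that the component $\delta_\perp$ of $\delta$ orthogonal to $m$ has norm at least $\sqrt d/2$. Let $\eta$ be rotation invariant, and put $\pi(r)=\mathbb P(\langle v,\eta\rangle\ge r)$ for any unit vector $v$. In each case below there is a random set $\mathcal B$, independent of $\eta$, that has the stated properties and satisfies*

$$\mathbb E\,b(\eta)b(\eta)^\top\preceq\frac{C_k}{d}\,I .\tag{9}$$

*(a) Let $0<r\le\sqrt d/4$ and $\pi(r)>0$. The set has two points, of squared norm at most $1/\pi(r)$, and $\mathbb E\operatorname{reg}(\eta)\ge r\sqrt{\pi(r)}/2$.*

*(b) Let $0<\alpha\le1$ and $\pi(\sqrt d/8)\,\alpha^{k+1}\le1/d$. The set has $k+1$ points, of norm at most one, and $\mathbb E\operatorname{reg}(\eta)\ge\alpha\sqrt d/16$.*

*Proof.* Let $u=m/\|m\|$ and $\mathcal U=\{m,\delta\}^\perp$, a space of dimension $d-2$. For a unit vector $w\perp u$ and $0<r\le\sqrt d/4$, define

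$$n(w,r)=\sqrt{1-\frac{r^2}{\|m\|^2}}\;w-\frac r{\|m\|}\,u .$$

This is a unit vector with $\langle n(w,r),m\rangle=-r$. Note that $r^2/\|m\|^2\le1/(4d)$.

*Part (a).* Draw $w$ uniformly from the unit sphere of $\mathcal U$. Set $n=n(w,r)$ and $\mathcal B=\{0,\ n/\sqrt{\pi(r)}\}$.

The nonzero point is chosen when $\langle n,\eta\rangle>r$, and ties have probability zero. So for every $w$ it is chosen with probability $\pi(r)$. Hence

$$\mathbb E\,b(\eta)b(\eta)^\top=\mathbb E\,nn^\top\preceq\Big(\frac1{d-2}+\frac1{4d}\Big)I .$$

Since $\|\delta\|\le\|m\|/2$,

$$\langle n,m+\delta\rangle=-r-\frac{r\langle u,\delta\rangle}{\|m\|}\le-\frac r2 .$$

The expected regret is therefore at least $\pi(r)\cdot\pi(r)^{-1/2}\cdot r/2$.

*Part (b).* Set $n=n(\delta_\perp/\|\delta_\perp\|,\sqrt d/4)$. For $k\ge2$, let $v_1,\dots,v_k$ be the unit vertices of a centered regular simplex of dimension $k-1$, placed in $\mathcal U$ by a uniformly random rotation. For $k=1$, let $v_1=0$. Take

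$$\mathcal B=\{\alpha n,\ v_1,\dots,v_k\}.$$

Each $v_j$ has true reward $\langle v_j,m+\delta\rangle=0$, whereas

$$\langle n,m+\delta\rangle\ge-\frac{\sqrt d}4+\sqrt{1-\frac1{4d}}\,\frac{\sqrt d}2-1\ge\frac{\sqrt d}8 .$$

Let $\eta'$ be the projection of $\eta$ onto the span of the $v_j$. The simplex contains the centered ball of radius $1/k$ in that span, so $\max_j\langle v_j,m+\eta\rangle\ge\|\eta'\|/k$. The point $\alpha n$ can thus be chosen only if

$$\langle n,\eta\rangle\ge\sqrt d/4\qquad\text{and}\qquad\|\eta'\|\le k\alpha\langle n,\eta\rangle .\tag{10}$$

Let $q$ be the probability that it is chosen. By symmetry of $\eta$ we have $q\le1/2$, which gives the regret bound.

To prove (9), condition on the simplex. The vector $n$ is orthogonal to $\mathcal U$. The projection of $\eta$ onto the $k$-dimensional span of $\mathcal B$ is rotation invariant. It therefore has the form $\varrho U$, with $U$ uniform on the unit sphere and independent of $\varrho\ge0$.

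Write $U=(U_1,U')$, where $U_1$ is the coordinate along $n$. The event (10) implies $\varrho\ge\sqrt d/4$ and $\|U'\|\le k\alpha$. Moreover,

$$\mathbb P(\varrho\ge\sqrt d/4)\;\mathbb P(U_1\ge1/2)\le\pi(\sqrt d/8),\qquad \mathbb P(\|U'\|\le k\alpha)\le C_k\alpha^{k-1}.$$

The probability $\mathbb P(U_1\ge1/2)$ is positive and depends only on $k$. Hence

$$q\alpha^2\le C_k\,\pi(\sqrt d/8)\,\alpha^{k+1}\le C_k/d .$$

Finally,

$$\mathbb E\,b(\eta)b(\eta)^\top\preceq q\alpha^2nn^\top+\sum_j\mathbb E\,v_jv_j^\top\preceq\Big(\frac{C_k}d+\frac k{d-2}\Big)I .\qquad∎$$

We now prove the theorem. Let $\theta^*=\mathbf e_1$, the first standard basis vector. We keep the normalized coordinates of §3.1. The identity (5) is algebraic, so it holds here with $\gamma_t=0$ and $h_t=\|b_t\|^2$. We also have

$$V_t(\theta^*-\hat\theta_t)=\lambda\theta^*-\sum_{s<t}\varepsilon_sa_s.\tag{11}$$

**Step 1: preparation.** The adversary offers $\{\mathbf e_1\}$ for $d^2$ rounds. It then offers $\{\mathbf e_i\}$ for $d$ rounds, for each $i\ge2$. This takes $t_0\le2d^2\le T/2$ rounds and leaves $\operatorname{tr}V_{t_0+1}\le3d^2$.

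By (11), the coordinates of $\delta_{t_0+1}$ are independent Gaussians. The first has mean and variance in $[0,1]$. The others are centered, with variance $d/(d+\lambda)\in[1/2,1]$. By Chebyshev's inequality, with probability $1-O(1/d)$,

$$0.4\,d\le\|\delta_{t_0+1}\|^2\le1.1\,d .\tag{12}$$

**Step 2: the strategy.** Put $\vartheta_t=V_t^{1/2}\theta^*=m_t+\delta_t$. Call a round $t>t_0$ *regular* if

$$\operatorname{tr}V_t\le100d^2,\qquad|\langle\vartheta_t,\delta_t\rangle|\le d^{5/4},\qquad d/3\le\|\delta_t\|^2\le2d .\tag{13}$$

We always have $\|\vartheta_t\|\ge d$ for $t>t_0$. In a regular round, it follows that $\|m_t\|\ge d/2$ and

$$\frac{|\langle m_t,\delta_t\rangle|}{\|m_t\|}\le2d^{1/4}+4 .$$

So the hypotheses of Lemma 2 hold for $(m_t,\delta_t)$.

In a regular round, let $\pi$ be the tail function of the conditional law of $\eta_t$. The adversary draws $\mathcal B$ as follows.

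- If $\pi(\sqrt d/8)\ge d^{-2/(k+3)}$, it uses Lemma 2(a) with $r=\sqrt d/8$.
- Otherwise it uses Lemma 2(b) with $\alpha=d^{-1/(k+3)}$.

In both cases the points of $\mathcal B$ have squared norm at most $\sqrt d$, and the regret bound of Lemma 2 is at least

$$\Xi=\tfrac1{16}\,d^{\frac12-\frac1{k+3}} .$$

Let $c=10^{-3}$ and $\sigma^2=cd/(C_kT)$, with $C_k$ from (9). The adversary offers $\mathcal A_t=\sigma V_t^{1/2}\mathcal B$. These arms are admissible, since their squared norms are at most $100d^2\sigma^2\sqrt d\le1$. In a round that is not regular, it offers $\{0\}$. Thus for every $t>t_0$,

$$\mathbb E\big[b_tb_t^\top\mid\mathcal H_{t-1}\big]\preceq\frac cT\,I .\tag{14}$$

**Step 3: all rounds $t>t_0$ are regular with probability at least $1/2$.** We check the three conditions in (13).

For the first, (14) gives $\mathbb E[\operatorname{tr}V_{t+1}\mid\mathcal H_{t-1}]\le(1+c/T)\operatorname{tr}V_t$. Hence $\mathbb E\operatorname{tr}V_{T+1}\le6d^2$. The trace is nondecreasing, so this condition ever fails with probability at most $0.06$.

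For the second, (11) gives

$$\langle\vartheta_t,\delta_t\rangle=\lambda-\sum_{s<t}\varepsilon_s\langle a_s,\theta^*\rangle .$$

The sum is a martingale with second moment at most $\mathbb E\operatorname{tr}V_{T+1}\le6d^2$. By Doob's inequality and $\lambda\le d$, this condition ever fails with probability $O(d^{-1/2})$.

For the third, recall that $b_t=0$ in rounds that are not regular. So (13) and (14) give

$$\mathbb E\sum_{t>t_0}h_t\le cd,\qquad \mathbb E\sum_{t>t_0}z_t^2\le2cd .$$

The terms $2z_t\varepsilon_t/(1+h_t)$ in (5) are martingale differences with total variance at most $8cd$. By (5) and Doob's inequality,

$$\mathbb E\max_{t_0<t\le T}\Big|\|\delta_t\|^2-\|\delta_{t_0+1}\|^2\Big|\le3cd+2\sqrt{8cd}.$$

The maximum exceeds $d/15$ with probability at most $45c+O(d^{-1/2})$. If it does not, and (12) holds, then the third condition holds throughout.

For large $d$, these failure probabilities and that of (12) sum to less than $1/2$.

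**Step 4: the regret.** Each regular round has conditional expected regret at least $\sigma\Xi$. Therefore

$$\mathrm{Reg}_T\ge\frac T4\,\sigma\,\Xi\ge c_k\,d^{\frac{k+2}{k+3}}\sqrt T,$$

which proves part (a).

For part (b), use Lemma 2 with $k=1$ and change only the choice between the two moves. Let $r=\sqrt d/(8\sqrt{2\log d})$.

- If $\nu_t\ge r$, then $\pi(r)\ge0.15$. Use Lemma 2(a) with this $r$.
- If $\nu_t<r$, then $\pi(\sqrt d/8)\le e^{-\log d}=1/d$. Use Lemma 2(b) with $\alpha=1$.

The rest of the argument is unchanged, with $\Xi$ now a constant multiple of $\sqrt{d/\log d}$. ∎

## Appendix B: Proofs for Section 4

### B.1 Proof of Lemma 3

Define the two nonnegative functions

$$D(x)=\max_{b\in\mathcal B}\langle b-b(0),\,m+x\rangle,\qquad H(x)=\langle b(0)-b(x),\,m\rangle .$$

They satisfy

$$D(x)+H(x)=\langle b(x)-b(0),x\rangle .\tag{15}$$

In particular, $G\ge\min\{2,D(\eta)\}$ and $G\ge\min\{2,H(\eta)\}$. Next,

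$$\operatorname{reg}(\eta)=D(\delta)+2H(\eta)+\langle b(\eta)-b(0),\,m-\delta\rangle\le D(\delta)+D(-\delta)+2H(\eta).$$

Since $\operatorname{reg}(\eta)\le2$, it follows that

$$\operatorname{reg}(\eta)\le\min\{2,D(\delta)\}+\min\{2,D(-\delta)\}+2G .\tag{16}$$

Fix $x\in\{\delta,-\delta\}$. Put $v=b(x)-b(0)$ and $\chi=\|\Pi\delta\|$. If $v=0$, then $D(x)=0$. Otherwise, because $v$ lies in the range of $\Pi$,

$$D(\eta)\ge\langle v,m+\eta\rangle=D(x)+\langle v,\eta-x\rangle\ge D(x)+\langle v,\eta\rangle-\|v\|\chi .$$

So $D(\eta)\ge D(x)$ whenever $\langle v,\eta\rangle\ge\|v\|\chi$.

The variable $\langle v,\eta\rangle/(\sqrt k\|v\|)$ has Student's distribution with two degrees of freedom. Its upper tail at $r\ge0$ is

$$\frac12\Big(1-\frac r{\sqrt{2+r^2}}\Big)\ge\frac1{4+2r^2}.$$

Taking $r=\chi/\sqrt k$, we conclude in both cases that

$$\min\{2,D(x)\}\le\Big(4+\frac{2\chi^2}k\Big)\,\mathbb EG .$$

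Apply this to $x=\delta$ and $x=-\delta$ in (16), and take expectations. ∎

### B.2 Proof of Lemma 4

By (15) at $x=-\eta$, we have $\langle b(-\eta)-b(0),-\eta\rangle\ge0$. Hence

$$\langle b(\eta)-b(0),\eta\rangle\le\langle b(\eta)-b(-\eta),\eta\rangle=\langle\Pi b(\eta),\eta\rangle+\langle\Pi b(-\eta),-\eta\rangle .$$

The last two terms have the same distribution. Define

$$Z=\sup\Big\{\frac{|\langle\Pi b,\eta\rangle|}{\|\Pi b\|}:\ b\in\mathcal B,\ \Pi b\ne0\Big\},$$

with $Z=0$ if the set is empty. Then

$$\mathbb EG\le2\,\mathbb E\min\{2,\|b(\eta)\|Z\}.\tag{17}$$

We can write $Z=\sqrt{k/\omega}\,Z_0$, where $Z_0$ is the same supremum with $g$ in place of $\eta$. Since $Z_0\le\|\Pi g\|$, we have $\mathbb EZ_0^2\le k$.

For finite $K$, the variable $Z_0$ is a maximum of at most $K$ absolute values of standard Gaussians. Thus $\mathbb Ee^{Z_0^2/4}\le\sqrt2K$, and Jensen's inequality gives $\mathbb EZ_0^2\le4\log(2K)$. In all cases $\mathbb EZ_0^2\le\kappa$.

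Let $E=\{\omega\ge1/T\}$. Then $\mathbb P(E^c)\le1/T$ and $\mathbb E[\omega^{-1}\mathbf 1_E]\le1+\log T$. Since $\omega$ and $g$ are independent,

$$\mathbb E\big[\max\{2,Z\}^2\,\mathbf 1_E\big]\le4+k\kappa(1+\log T)=M .$$

On $E$ we use the inequality $\min\{2,\|b\|Z\}\le\min\{1,\|b\|\}\max\{2,Z\}$, followed by the Cauchy–Schwarz inequality. On $E^c$ we use the bound $2$. This gives

$$\mathbb E\min\{2,\|b(\eta)\|Z\}\le\sqrt{M\;\mathbb E\min\{1,\|b(\eta)\|^2\}}+\frac2T .$$

Combining this with (17) proves the lemma. ∎

### B.3 Proof of Theorem 3

By (15), $G_t\in[0,2]$. Since $L\le T$ and $M\ge4$,

$$0\le\gamma_t\le2\mu=\frac1{2k}\sqrt{\frac{1+L}{TM}}\le\frac12 .$$

So Proposition 1 applies. Let $\Gamma=\mathbb E\sum_tG_t$.

We first bound $\Gamma$. Because $h_t\ge\|b_t\|^2$, we have $\min\{1,\|b_t\|^2\}\le2h_t/(1+h_t)$. Apply Lemma 4 conditionally in each round, then the Cauchy–Schwarz inequality and (2):

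$$\Gamma\le4+\sqrt{8MT\,(L+2k\mu\Gamma)}\le4+\sqrt{8B^2+4B\Gamma}\le4+5B+\frac\Gamma2 .$$

The second inequality uses $MT(1+L)=B^2$ and $k\mu=(1+L)/(4B)$. The third uses $\sqrt8\le3$ and $2\sqrt{B\Gamma}\le2B+\Gamma/2$. As $B\ge2$, we obtain $\Gamma\le8+10B\le14B$.

We now bound the regret. The number $\chi_t$ is determined by $\mathcal H_{t-1}$ and $\mathcal A_t$. Applying Lemma 3 conditionally in each round therefore gives

$$\mathrm{Reg}_T\le10\Gamma+\frac4k\,\mathbb E\sum_tG_t\chi_t^2=10\Gamma+\frac4{k\mu}\,\mathbb E\sum_t\gamma_t\chi_t^2 .$$

By (3), the last term is at most

$$\frac4{k\mu}\big(1+L+2k\mu\Gamma\big)=16B+8\Gamma .$$

Hence $\mathrm{Reg}_T\le18\Gamma+16B\le268B$. ∎
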